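# A CONJUGATE GRADIENT DIRECTION WITH LONG MEMORY MAKES THE STOCHASTIC SUBGRADIENT EXTRAGRADIENT METHOD EFFICIENT AT REGULAR SOLUTIONS

Claude

*Autonomous unpublished manuscript*

*Zhang, Yu and Yao build the half-space of the subgradient extragradient method from a conjugate gradient direction whose memory fades. We ask what this direction can learn about the constraints when the operator is observed with noise. The setting is a Lipschitz variational inequality in a Euclidean space that is solvable and has only Minty solutions. The samples are independent and unbiased, with variance of at most quadratic growth. We let the conjugate parameter tend to one, and prove almost sure convergence with one sample per iteration and no knowledge of the Lipschitz constant.*

*At a regular solution (smooth data, independent constraint gradients, strict complementarity and a nonsingular reduced Jacobian), the method identifies the active constraints in finitely many steps. If the operator is also nonzero there and the samples are mean-square continuous there, the averaged iterate is asymptotically efficient. The reduced Jacobian need not be positive definite, so zero-sum matrix games with a unique equilibrium are covered. Examples show that, with bounded memory and the same step sizes, both conclusions can fail.*

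**Keywords:** stochastic variational inequality, subgradient extragradient method, conjugate gradient direction, active constraints, asymptotic efficiency

**MSC2020:** 47J20, 62L20, 65K15, 90C15, 90C33

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a Euclidean space $H$, and let $F:H\to H$. We consider the variational inequality problem (VIP)

$$\text{find } x^*\in C \text{ with } \langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C,$$

and write $S$ for its set of solutions. Optimality conditions and equilibria of games take this form.

Korpelevich's extragradient method [14] projects onto $C$ twice per iteration. In the subgradient extragradient method (SEGM) of Censor, Gibali and Reich [4], the second projection is onto a half-space that supports $C$. Conjugate gradient directions were used for constrained problems by Iiduka and Yamada [11], and were brought into the SEGM by Arzuka, Chaipunya and Kumam [2]. Zhang, Yu and Yao [22] combined them with two inertial steps. From an inertial point $w_n$, their method computes

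$$\begin{cases}
d_{n+1}=-F(w_n)+\beta_nd_n,\qquad \beta_n=\Gamma_n/\max(\|d_n\|,\psi),\\
y_n=P_C(w_n+\lambda_nd_{n+1}),\\
T_n=\{v\in H:\langle w_n+\lambda_nd_{n+1}-y_n,v-y_n\rangle\le0\},
\end{cases}\tag{1}$$

and then projects $w_n-\lambda_nF(y_n)$ onto $T_n$. Here $\Gamma_n\to0$, and the analysis treats $\beta_nd_n$ as an error.

The convergence theorem of [22] assumes that $F\ne0$ on $C$, so every solution lies on the boundary. The direction $d_{n+1}$ determines which part of the boundary $T_n$ touches. Suppose now that only random samples of $F$ are available. Then a direction with fading memory tilts $T_n$ at random, whereas a long memory might average the noise away. This suggests the following question.

*Can the conjugate gradient direction make the half-spaces learn the active constraints from noisy data, and can the resulting method be statistically efficient?*

Almost sure convergence of stochastic extragradient methods without strict monotonicity has been obtained with growing batches [5, 12], with two step size scales when $C=H$ [10] (see also [21]), and with a bias correction for mean-square Lipschitz samples [17]. Recent complexity bounds are given in [1, 13]. These results concern convergence and rates, rather than the limit law of the error.

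The best limit law is determined by a matrix $M$, the Jacobian of the problem reduced to the active constraints (Definition 2.2). Polyak and Juditsky [18] attained it without constraints, when the eigenvalues of $M$ have positive real parts. Duchi and Ruan [7] proved the lower bound for constrained minimization. They showed that projected stochastic gradients can fail to identify the active constraints, while dual averaging does identify them (see also [15]). For curved constraints, they attained the bound by adding a Riemannian method. Gao et al. [8] treat minimization by sequential quadratic programming with averaged gradients.

The closest result we know is that of Davis, Drusvyatskiy and Jiang [6]. They extended the lower bound to variational inequalities with *nonsingular* $M$. They also proved that the averaged stochastic projection method attains it, provided that its iterates converge and $M$ is *positive definite*. This leaves out the problems for which extragradient methods were designed. In a matrix game, for instance, $M$ is skew-symmetric.

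We answer the question affirmatively by letting $\beta_n\to1$. Under Assumption 3.1, the method converges almost surely (Theorem 4.1). At a regular solution it identifies the active constraints in finitely many steps (Theorem 4.2). Under two further conditions at that solution, its average is efficient (Theorem 4.3). The constraints may be curved, and $M$ need only be nonsingular. To our knowledge, no single-loop first-order method was known to be efficient in this generality.

## 2. Preliminaries

We write $N_C(y)=\{\nu:\langle\nu,v-y\rangle\le0\ \ \forall v\in C\}$ for the normal cone at $y\in C$.

**Definition 2.1.** *The set of Minty solutions is*
$$S_D=\{x\in C:\langle F(v),v-x\rangle\ge0\ \ \forall v\in C\}.$$

This set is closed and convex. It is contained in $S$ when $F$ is continuous.

**Definition 2.2.** *A solution $x^*$ is regular if the following hold.*

(R1) *Near $x^*$, the set $C$ is given by finitely many constraints $g_i=0$ $(i\in I_0)$ and $g_i\le0$ $(i\in I_1)$, all active at $x^*$. The $g_i$ have Lipschitz second derivatives near $x^*$, and the $\nabla g_i(x^*)$ are linearly independent.*

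(R2) *$F(x^*)+\sum_i\pi_i\nabla g_i(x^*)=0$, with $\pi_i>0$ for $i\in I_1$.*

(R3) *$F(x)=F(x^*)+F'(x^*)(x-x^*)+O(\|x-x^*\|^2)$. Moreover, the matrix*
$$M=\Pi J\Pi,\qquad J=F'(x^*)+\sum_i\pi_i\nabla^2g_i(x^*),$$
*is nonsingular on $\mathcal T=\{h:\langle\nabla g_i(x^*),h\rangle=0\ \forall i\}$. Here $\Pi$ is the orthogonal projection onto $\mathcal T$.*

Let $M^\dagger$ be the inverse of $M$ on $\mathcal T$, extended by zero on $\mathcal T^\perp$. Note that $M^\dagger F(x^*)=0$.

**Definition 2.3.** *Let $F(x)=\mathbb Ef(x,\omega)$, and let $\omega_1,\omega_2,\dots$ be independent copies of $\omega$. An estimator $\hat x_n$ of a regular solution $x^*$, computed from $\omega_1,\dots,\omega_n$, is asymptotically efficient if*
$$\sqrt n(\hat x_n-x^*)+\frac1{\sqrt n}\sum_{k=1}^nM^\dagger f(x^*,\omega_k)\to0\quad\text{in probability}.$$

If $\Sigma$ is the covariance of $f(x^*,\omega)$, this implies that $\sqrt n(\hat x_n-x^*)$ converges in law to $\mathcal N(0,M^\dagger\Sigma M^{\dagger\top})$. This is the law shown in [6, 7] to be locally asymptotically minimax, under the regularity assumptions made there. Those lower bounds explain the name and are not used in our proofs.

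**Lemma 2.1.** *For a nonempty closed convex set $C$, one has $z-P_Cz\in N_C(P_Cz)$ for all $z$, and both $P_C$ and $I-P_C$ are nonexpansive.*

**Lemma 2.2** ([19]). *Let $Z_n,a_n,b_n,c_n\ge0$ be adapted to a filtration $\{\mathcal F_n\}$. Suppose that $\sum(a_n+b_n)<\infty$ almost surely (a.s.) and*
$$\mathbb E[Z_{n+1}\mid\mathcal F_n]\le(1+a_n)Z_n+b_n-c_n.$$
*Then, a.s., $Z_n$ has a finite limit and $\sum c_n<\infty$.*

The next lemma is a form of the classical identification argument (cf. [3]).

**Lemma 2.3.** *Let $x^*$ be regular. There are $\eta,K>0$ such that, for all $y\in C$ with $\|y-x^*\|\le\eta$ and all $\nu\in N_C(y)$:*

(i) *$\|y-x^*\|\le K\|F(y)+\nu\|$;*

(ii) *if $\|F(y)+\nu\|\le\eta$, then $g_i(y)=0$ for all $i$, and*
$$\|y-x^*-M^\dagger(F(y)+\nu)\|\le K\|F(y)+\nu\|^2.$$

*Proof.* If $\|F(y)+\nu\|>\eta$, then (i) holds with $K=1$. Otherwise, put $h=y-x^*$ and $t=\|h\|+\|F(y)+\nu\|\le2\eta$.

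The point $y$ maximizes $\langle\nu,\cdot\rangle$ over $C$. For small $\eta$, the Karush–Kuhn–Tucker theorem gives $\nu=\sum_i\pi_i'\nabla g_i(y)$ with $\pi_i'g_i(y)=0$. Since $\nu+F(x^*)=O(t)$ and the gradients are uniformly independent, $\pi'-\pi=O(t)$. Hence $\pi_i'>0$ for $i\in I_1$, and all the $g_i(y)$ vanish.

Taylor's formula now gives $(I-\Pi)h=O(\|h\|^2)$ and
$$F(y)+\nu=Jh+\sum_i(\pi_i'-\pi_i)\nabla g_i(x^*)+O(t\|h\|).$$
Since $M^\dagger J\Pi=\Pi$ and $M^\dagger\nabla g_i(x^*)=0$, we obtain $M^\dagger(F(y)+\nu)=h+O(t\|h\|)$. For small $\eta$ this gives (i), and then (ii). □

## 3. Proposed Algorithm

**Assumption 3.1.**

(A1) $C$ is a nonempty closed convex subset of the Euclidean space $H$.

(A2) $F:H\to H$ is $L$-Lipschitz continuous.

(A3) $S=S_D\ne\emptyset$.

(A4) The samples $\omega_n$ are independent copies of $\omega$, the map $f$ is measurable, and for all $x$,
$$\mathbb Ef(x,\omega)=F(x),\qquad\mathbb E\|f(x,\omega)-F(x)\|^2\le\sigma^2(1+\|x\|^2).$$

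**Algorithm 3.1.** Take $u_1,d_1\in H$ and $\gamma\in(\frac12,1)$. Let either $\kappa_n=\kappa/\log(n+1)$ with any $\kappa>0$, or $\kappa_n=\kappa$ with $0<\kappa\le1/(10L)$. Put
$$\beta_n=\frac{(n+1)^\gamma-1}{n^\gamma},\qquad\lambda_n=\frac{\kappa_n}{n^\gamma},\qquad\alpha_n=\frac{\kappa_n}{(n+1)^\gamma}.\tag{2}$$
For $n\ge1$, compute
$$\begin{cases}
y_n=P_C(u_n+\lambda_nd_n),\\
T_n=\{v\in H:\langle u_n+\lambda_nd_n-y_n,v-y_n\rangle\le0\},\\
u_{n+1}=P_{T_n}(u_n-\alpha_nf(y_n,\omega_n)),\\
d_{n+1}=-f(q_n,\omega_n)+\beta_nd_n,
\end{cases}\tag{3}$$
where either $q_n=u_n$ for all $n$, or $q_n=y_n$ for all $n$. The output is $\bar y_n=\frac1n\sum_{k=1}^ny_k$.

**Remark 3.1.** With $q_n=u_n$, the direction is that of (1), used one iteration later so that $y_n$ does not depend on $\omega_n$. The inertial and relaxation steps of [22] are omitted. With $q_n=y_n$, each iteration needs only one evaluation of $f$, as in [16]. Observe that $0<\beta_n<1$ and $\beta_n\to1$.

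**Remark 3.2.** Condition (A3) holds for every solvable continuous pseudo-monotone problem. It also holds for a solvable problem in which, as in [22], $F$ is continuous and quasi-monotone on $H$ and nonzero on $C$. Indeed, let $x\in S$, $v\in C$ and $v_t=v+tF(x)$ with $t>0$. Then $\langle F(x),v_t-x\rangle>0$, so quasi-monotonicity gives $\langle F(v_t),v_t-x\rangle\ge0$. Letting $t\downarrow0$ shows that $x\in S_D$.

**Remark 3.3.** The condition $F(x^*)\ne0$ in Theorem 4.3 can always be arranged. Apply the algorithm on $C\times\{0\}$ to the samples $((x,t),\omega)\mapsto(f(x,\omega),1)$. This preserves Assumption 3.1, the solutions, their regularity and the action of $M$ on $\mathcal T$.

## 4. Convergence Analysis

Assumption 3.1 is in force throughout this section. Let $\mathcal F_n=\sigma(\omega_1,\dots,\omega_{n-1})$ and $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$. By induction, $u_n,d_n,y_n$ are $\mathcal F_n$-measurable and square integrable. The letter $K$ denotes deterministic constants that may change from line to line.

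Put $\epsilon_n=(n+1)^{-\gamma}$ and $m_n=-n^{-\gamma}d_n$. Then
$$\alpha_n=\kappa_n\epsilon_n,\qquad y_n=P_C(u_n-\kappa_nm_n),\qquad m_{n+1}=(1-\epsilon_n)m_n+\epsilon_nf(q_n,\omega_n).\tag{4}$$
Thus the direction is a rescaled moving average, a familiar device in stochastic minimization [20]. Define
$$\begin{gathered}
\xi_n=f(y_n,\omega_n)-F(y_n),\qquad\zeta_n=f(q_n,\omega_n)-F(q_n),\\
r_n=u_n-y_n,\qquad\nu_n=r_n/\kappa_n-m_n\in N_C(y_n),\\
\rho_n=\kappa_n(F(y_n)+\nu_n),\qquad\delta_n=r_n-\rho_n=\kappa_n(m_n-F(y_n)),\\
s_n=\kappa_n\langle\nu_n,y_n-u_{n+1}\rangle.
\end{gathered}$$
Then $T_n=\{v:\langle\nu_n,v-y_n\rangle\le0\}\supset C$ and $s_n\ge0$. Fix $n_0$ such that $\kappa_nL\le\frac1{10}$ and $\epsilon_n\le\frac15$ for $n\ge n_0$.

**Lemma 4.1.** *For every square integrable $\mathcal F_n$-measurable $v$ with values in $C$,*
$$\begin{aligned}\mathbb E_n\|u_{n+1}-v\|^2\le{}&\|u_n-v\|^2+2\alpha_n\langle F(y_n),v-y_n\rangle+\alpha_n^2\mathbb E_n\|\xi_n\|^2\\&-\epsilon_n\big(\|r_n\|^2+(1-\epsilon_n)\|\rho_n\|^2-\|\delta_n\|^2+2\mathbb E_ns_n\big).\end{aligned}$$

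*Proof.* Since $v\in T_n$, Lemma 2.1 gives
$$\|u_{n+1}-v\|^2\le\|u_n-v\|^2-\|u_n-u_{n+1}\|^2+2\alpha_n\langle F(y_n)+\xi_n,v-u_{n+1}\rangle.$$
Using $\kappa_nF(y_n)=\rho_n-\kappa_n\nu_n$, we have
$$\begin{aligned}\kappa_n\langle F(y_n)+\xi_n,v-u_{n+1}\rangle={}&\kappa_n\langle F(y_n),v-y_n\rangle-s_n-\langle\rho_n,r_n\rangle\\&+\kappa_n\langle\xi_n,v-u_n\rangle+\langle\rho_n+\kappa_n\xi_n,u_n-u_{n+1}\rangle.\end{aligned}$$
After multiplication by $2\epsilon_n$, the last term is at most $\epsilon_n^2\|\rho_n+\kappa_n\xi_n\|^2+\|u_n-u_{n+1}\|^2$. It remains to use $2\langle\rho_n,r_n\rangle=\|\rho_n\|^2+\|r_n\|^2-\|\delta_n\|^2$ and $\mathbb E_n\xi_n=0$. □

The error $\delta_n$ depends on how far the iterates have moved within the span of the memory. To control it, we apply Lemma 4.1 also with $v$ equal to each earlier point $y_k$, weighted as in the memory.

Let $\mu_{1,k}=\mathbf 1_{\{k=1\}}$ and $\mu_{n+1,k}=(1-\epsilon_n)\mu_{n,k}+\epsilon_n\mathbf 1_{\{k=n\}}$. For each $n$, these weights sum to one. Define $U_n,R_n,B_n\ge0$ by
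$$U_n^2=\sum_k\mu_{n,k}\|u_n-y_k\|^2,\quad R_n^2=\sum_k\mu_{n,k}\|\rho_k\|^2,\quad B_n=\kappa_n\Big\|m_n-\sum_k\mu_{n,k}F(y_k)\Big\|,$$
and set
$$\begin{aligned}V_n(x)&=4\|u_n-x\|^2+U_n^2+4R_n^2+11B_n^2,\\ D_n&=\|r_n\|^2+U_n^2+R_n^2+B_n^2+\mathbb E_ns_n.\end{aligned}$$

**Lemma 4.2.** *For $n\ge n_0$,*
$$\|r_n\|+\|\rho_n\|\le12(U_n+R_n+B_n).\tag{5}$$
*Moreover, for each $x\in S_D$ there is $K$ such that, for $n\ge n_0$,*
$$\mathbb E_nV_{n+1}(x)\le V_n(x)-\tfrac15\epsilon_nD_n+K\alpha_n^2(1+V_n(x)).\tag{6}$$

*Proof.* Let $Y_n=U_n+\|r_n\|$, so that $\sum_k\mu_{n,k}\|y_k-y_n\|^2\le Y_n^2$. By (A2),
$$\|\delta_n\|\le B_n+\tfrac1{10}Y_n.\tag{7}$$
For $k\le n$ we have $\langle\nu_k,y_k-y_n\rangle\ge0$ and $\kappa_n\le\kappa_k$. Therefore
$$\kappa_n\langle F(y_n),y_k-y_n\rangle\le\kappa_n\langle F(y_n)+\nu_k,y_k-y_n\rangle\le\|\rho_k\|\|y_k-y_n\|+\tfrac1{10}\|y_k-y_n\|^2.$$
Averaging gives
$$\sum_k\mu_{n,k}\,\kappa_n\langle F(y_n),y_k-y_n\rangle\le R_nY_n+\tfrac1{10}Y_n^2.\tag{8}$$

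Next, the inequality $\langle\nu_n,y_k-y_n\rangle\le0$ can be written as
$$\langle r_n,y_k-y_n\rangle\le\langle\delta_n+\kappa_nF(y_n),y_k-y_n\rangle.$$
Substitute $y_k-y_n=r_n+(y_k-u_n)$ on the left and average. By (7) and (8),
$$\|r_n\|^2-\|r_n\|U_n\le(B_n+R_n)Y_n+\tfrac15Y_n^2.$$
If $\|r_n\|>3U_n$, then $Y_n\le\frac43\|r_n\|$, and this yields $\|r_n\|\le\frac{30}7(B_n+R_n)$. Hence $\|r_n\|\le5(U_n+R_n+B_n)$ in all cases. Together with $\rho_n=r_n-\delta_n$ and (7), this proves (5).

Now apply Lemma 4.1 with $v=y_k$ and average with the weights $\mu_{n+1,k}$. By (8),
$$\mathbb E_nU_{n+1}^2\le U_n^2+\epsilon_n\big(-U_n^2+2R_nY_n+\tfrac15Y_n^2-\tfrac45\|\rho_n\|^2+\|\delta_n\|^2\big)+\alpha_n^2\mathbb E_n\|\xi_n\|^2.$$
Lemma 4.1 with $v=x\in S_D$ gives
$$\mathbb E_n\|u_{n+1}-x\|^2\le\|u_n-x\|^2-\epsilon_n\big(\|r_n\|^2+\tfrac45\|\rho_n\|^2-\|\delta_n\|^2+2\mathbb E_ns_n\big)+\alpha_n^2\mathbb E_n\|\xi_n\|^2.$$
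From the definitions, (4), $\kappa_{n+1}\le\kappa_n$ and the convexity of $\|\cdot\|^2$,
$$\begin{aligned}R_{n+1}^2&=R_n^2+\epsilon_n(\|\rho_n\|^2-R_n^2),\\ \mathbb E_nB_{n+1}^2&\le B_n^2+\epsilon_n\big(\tfrac1{100}\|r_n\|^2-B_n^2\big)+\alpha_n^2\mathbb E_n\|\zeta_n\|^2.\end{aligned}$$

Add these four relations with weights $1,4,4,11$. The terms in $\|\rho_n\|^2$ cancel. Using
$$5\|\delta_n\|^2\le10B_n^2+\tfrac1{10}Y_n^2,\qquad2R_nY_n\le3R_n^2+\tfrac13Y_n^2,\qquad Y_n^2\le\tfrac54(U_n^2+4\|r_n\|^2),$$
we find that the coefficient of $\epsilon_n$ is at most
$$-\tfrac5{24}(U_n^2+4\|r_n\|^2)+\tfrac{11}{100}\|r_n\|^2-R_n^2-B_n^2-8\mathbb E_ns_n\le-\tfrac15D_n.$$
Finally, (A4) and (5) give $\mathbb E_n(\|\xi_n\|^2+\|\zeta_n\|^2)\le K(1+V_n(x))$. □

**Theorem 4.1.** *Under Assumption 3.1, the sequences $\{u_n\}$ and $\{y_n\}$ of Algorithm 3.1 converge a.s. to the same random point $\bar x\in S$, and $V_n(\bar x)\to0$ a.s.*

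*Proof.* Apply Lemma 2.2 to (6) for all $x$ in a countable dense subset of $S_D$. Almost surely, $\sum\epsilon_nD_n<\infty$ and $V_n(x)$ converges for all these $x$. In particular $\{u_n\}$ is bounded, so by approximation $V_n(x)$ converges for every $x\in S_D$.

Since $\sum\epsilon_n\kappa_n^2=\infty$, there is a subsequence along which $D_n/\kappa_n^2\to0$ and $u_n$ tends to some $\bar x$. By (5), $y_n\to\bar x$ and $\nu_n\to-F(\bar x)$ along it. Hence $-F(\bar x)\in N_C(\bar x)$, that is, $\bar x\in S=S_D$.

Along the same subsequence $V_n(\bar x)\to0$, so the whole sequence $V_n(\bar x)$ tends to zero. Thus $u_n\to\bar x$, and $r_n\to0$ by (5). □

Call a nonnegative random sequence $\{X_n\}$ *negligible* if $\sum n^{-\tau}X_n<\infty$ a.s. for every $\tau>1-\gamma$. For example, $\{\epsilon_n\}$ is negligible. We use four properties.

(N1) Negligibility is preserved by sums, shifts of the index, and multiplication by a.s. bounded sequences or by powers of $1/\kappa_n$.

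(N2) If $X_n$ is $\mathcal F_{n+1}$-measurable and $\{\mathbb E_nX_n\}$ is negligible, then so is $\{X_n\}$.

(N3) If $\{X_n'\}$ is negligible and a.s. $X_n\le\frac12X_{n-1}+X_n'$ for all large $n$, then $\{X_n\}$ is negligible.

(N4) If $\{X_n\}$ is negligible, then $n^{-1/2}\sum_{k\le n}X_k\to0$ a.s.

Property (N1) holds because $1/\kappa_n=O(\log n)$. For (N2), apply Lemma 2.2 to the partial sums of $\sum n^{-\tau}X_n$. Property (N3) follows by summation, and (N4) is Kronecker's lemma with $\tau=\frac12$.

**Lemma 4.3.** *Let $x^*$ be a regular solution and $V_n=V_n(x^*)$. Then $S=\{x^*\}$, and:*

(i) *$V_n=O(n^{-b})$ a.s. for every $b\in(0,2\gamma-1)$;*

(ii) *there are events $\Omega_N$ with $\mathbb P(\Omega_N)\to1$ such that $\mathbb E[\mathbf 1_{\Omega_N}V_n]=O(n^{-\gamma})$ for each fixed $N$;*

(iii) *$\{V_n\}$ and $\{s_n\}$ are negligible.*

*Proof.* By Lemma 2.3(i), $x^*$ is isolated in the convex set $S=S_D$. Hence $S=\{x^*\}$, and $V_n\to0$ a.s. by Theorem 4.1.

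By (5), there is $\eta_1\in(0,1]$ such that $V_n\le\eta_1$ implies $\|y_n-x^*\|\le\eta$ for $n\ge n_0$. In that case Lemma 2.3(i) gives $\|u_n-x^*\|\le\|r_n\|+K\|\rho_n\|/\kappa_n$. By (5) again, $\kappa_n^2V_n\le KD_n$.

Fix $N\ge n_0$. Let $\chi_n$ be the indicator of the event $\{V_k\le\eta_1\text{ for }N\le k\le n\}$, and let $\Omega_N$ be the event that all $\chi_n$ equal one. Then $\mathbb P(\Omega_N)\to1$. By (6), there is $c>0$ such that, for $n\ge N$,
$$\begin{aligned}\mathbb E_n[\chi_{n+1}V_{n+1}]&\le\chi_nV_n-\tfrac15\epsilon_n\chi_nD_n+K\kappa_n^2\epsilon_n^2\\&\le(1-c\kappa_n^2\epsilon_n)\chi_nV_n+K\kappa_n^2\epsilon_n^2.\end{aligned}\tag{9}$$

Since $n\kappa_n^2\epsilon_n\to\infty$, we have $(n+1)^b(1-c\kappa_n^2\epsilon_n)\le n^b$ for large $n$. Also $\sum n^b\epsilon_n^2<\infty$. Lemma 2.2, applied to $n^b\chi_nV_n$, proves (i).

For the same reason, $1-\frac c2\kappa_n^2\epsilon_n\le\epsilon_{n+1}/\epsilon_n$ for large $n$. Hence, if $K'\ge2K/c$, inequality (9) carries the bound $\mathbb E[\chi_nV_n]\le K'\epsilon_n$ from $n$ to $n+1$ for all large $n$. Taking $K'$ large proves (ii), and shows that $\{V_n\}$ is negligible.

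Finally, summing the first line of (9) gives
$$\sum_{k=n}^{2n}\epsilon_k\mathbb E[\chi_kD_k]=O(\epsilon_n+n\epsilon_n^2),\qquad\text{so}\qquad\sum_{k=n}^{2n}\mathbb E[\chi_kD_k]=O(n^{1-\gamma}).$$
Summation over dyadic blocks shows that $\{D_n\}$ is negligible. By (N2), so is $\{s_n\}$. □

**Theorem 4.2.** *Let Assumption 3.1 hold and let $x^*$ be a regular solution. Then, a.s., $y_n\to x^*$, the normals $\nu_n$ of the half-spaces $T_n$ converge to $-F(x^*)$, and*
$$g_i(y_n)=0\quad\text{for all }i\in I_0\cup I_1\text{ and all large }n.$$

*Proof.* By (5) and Lemma 4.3(i), $\|F(y_n)+\nu_n\|\le K\sqrt{V_n}/\kappa_n\to0$. Apply Theorem 4.1 and Lemma 2.3(ii). □

**Theorem 4.3.** *Let Assumption 3.1 hold. Let $x^*$ be a regular solution with $F(x^*)\ne0$, and suppose that $\mathbb E\|f(x,\omega)-f(x^*,\omega)\|^2\to0$ as $x\to x^*$. Then the output $\bar y_n$ of Algorithm 3.1 is asymptotically efficient. In particular,*
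$$\sqrt n(\bar y_n-x^*)\to\mathcal N(0,M^\dagger\Sigma M^{\dagger\top})\quad\text{in law}.$$

*Proof.* In Steps 1 and 2, the estimates hold a.s. for all large $n$, and the implied constants may depend on the sample path. Put $\nu^*=-F(x^*)$ and $t_n=\|F(y_n)+\nu_n\|$. By Lemma 2.3(i),
$$\|y_n-x^*\|+\|\nu_n-\nu^*\|=O(t_n).$$
Since $t_n^2\le KV_n/\kappa_n^2$, the sequence $\{t_n^2\}$ is negligible and tends to zero.

*Step 1: eliminating the projection onto $T_n$.* Let $e=\nu^*/\|\nu^*\|^2$. Put $\hat\nu_n=\nu_n/\langle e,\nu_n\rangle$ if $\|\nu_n-\nu^*\|\le\frac12\|\nu^*\|$, and $\hat\nu_n=\nu^*$ otherwise. Define
$$Q_nx=x-\langle e,x\rangle\hat\nu_n,\qquad h_n=Q_n(u_n-x^*),\qquad a_n=\langle e,u_n-x^*\rangle.$$
The maps $Q_n$ are $\mathcal F_n$-measurable and $\|Q_n\|\le4$. By Theorem 4.2, $\hat\nu_n\to\nu^*$ and $Q_n\nu_n=0$ for large $n$.

The projection onto $T_n$ moves points parallel to $\nu_n$. Hence
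$$h_{n+1}=h_n-\alpha_nQ_n(F(y_n)+\xi_n)-a_{n+1}(\hat\nu_{n+1}-\hat\nu_n).\tag{10}$$
Since $-\langle e,F(y_n)\rangle\to1$, we have $Q_nF(y_n)\in F(y_n)+N_C(y_n)$. Moreover, $Q_nF(y_n)=Q_n(F(y_n)+\nu_n)=O(t_n)$. Lemma 2.3(ii) therefore gives $y_n-x^*=M^\dagger Q_nF(y_n)+O(t_n^2)$. By (10),
$$y_n-x^*=-M^\dagger Q_n\xi_n+M^\dagger\frac{h_n-h_{n+1}}{\alpha_n}+O\Big(t_n^2+\frac{|a_{n+1}|\,\|\hat\nu_{n+1}-\hat\nu_n\|}{\alpha_n}\Big).\tag{11}$$

*Step 2: the remainder in (11) is negligible.* We have
$$\|\nu^*\|^2a_{n+1}=-s_n/\kappa_n+\langle\nu^*-\nu_n,u_{n+1}-y_n\rangle-\langle\nu^*,x^*-y_n\rangle.$$
Since $\nu^*\in N_C(x^*)$ and $\nu_n\in N_C(y_n)$,
$$0\le\langle\nu^*,x^*-y_n\rangle\le\langle\nu^*-\nu_n,x^*-y_n\rangle=O(t_n^2).$$
Thus $|a_{n+1}|=O(s_n/\kappa_n+t_n^2+V_{n+1})$, and $\{|a_n|\}$ is negligible by Lemma 4.3(iii).

Let $\Delta_n=\|u_{n+1}-u_n\|+\|\kappa_{n+1}m_{n+1}-\kappa_nm_n\|$. Because $\kappa_n\nu_n=(I-P_C)(u_n-\kappa_nm_n)$, we have
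$$\|\kappa_{n+1}\nu_{n+1}-\kappa_n\nu_n\|\le\Delta_n.$$
The map $\nu\mapsto\nu/\langle e,\nu\rangle$ is invariant under scaling and Lipschitz near $\nu^*$, and $\kappa_{n+1}/\kappa_n\to1$. Therefore
$$\|\hat\nu_{n+1}-\hat\nu_n\|=O(\Delta_n/\kappa_n).\tag{12}$$

From $y_{n-1}\in T_n$ and $u_n\in T_{n-1}$ we get
$$\langle\hat\nu_n,u_n-y_n\rangle\le\langle\hat\nu_n,u_n-y_{n-1}\rangle\le\langle\hat\nu_n-\hat\nu_{n-1},u_n-y_{n-1}\rangle.$$
By (5) and Lemma 4.3(i), $\|u_n-y_{n-1}\|/\kappa_{n-1}\to0$. So (12) gives $\operatorname{dist}(u_n,T_n)\le\frac14\Delta_{n-1}$ for large $n$. Also,
$$\|u_{n+1}-u_n\|\le\operatorname{dist}(u_n,T_n)+\alpha_n\|f(y_n,\omega_n)\|.$$
The sequence $m_n=r_n/\kappa_n-\nu_n$ is bounded, and $\kappa_n-\kappa_{n+1}=O(\epsilon_n)$. Using (4), we conclude that
$$\Delta_n\le\tfrac14\Delta_{n-1}+O(\epsilon_nW_n),\qquad W_n=1+\|\xi_n\|+\|\zeta_n\|.\tag{13}$$

The sequence $\mathbb E_nW_n^2$ is a.s. bounded. By (N2), $\{\epsilon_nW_n^2\}$ and $\{|a_n|W_n\}$ are negligible. Since $\epsilon_{n-1}\le2\epsilon_n$ and $|a_{n+1}|\le|a_n|+\|e\|\Delta_n$, estimate (13) yields
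$$\frac{\Delta_n^2}{\epsilon_n}\le\frac12\,\frac{\Delta_{n-1}^2}{\epsilon_{n-1}}+O(\epsilon_nW_n^2),$$
$$\frac{|a_{n+1}|\Delta_n}{\epsilon_n}\le\frac12\,\frac{|a_n|\Delta_{n-1}}{\epsilon_{n-1}}+O\Big(\frac{\Delta_n^2}{\epsilon_n}+|a_n|W_n\Big).$$
Two applications of (N3) show that $\{|a_{n+1}|\Delta_n/\epsilon_n\}$ is negligible. By (12) and (N1), so is the remainder in (11).

*Step 3: the telescoping term.* As in [18], we sum by parts:
$$\sum_{k=1}^n\frac{h_k-h_{k+1}}{\alpha_k}=\frac{h_1}{\alpha_1}-\frac{h_{n+1}}{\alpha_n}+\sum_{k=2}^nh_k\Big(\frac1{\alpha_k}-\frac1{\alpha_{k-1}}\Big).$$
By Lemma 4.3(ii), $\mathbb E[\mathbf 1_{\Omega_N}\|h_k\|]=O(k^{-\gamma/2})$. The sequence $1/\alpha_k$ is increasing and is $O(k^\gamma\log k)$. Splitting the last sum into dyadic blocks, we find that the norm of the right side has integral $O(n^{\gamma/2}\log n)$ over $\Omega_N$. Since $\gamma<1$ and $\mathbb P(\Omega_N)\to1$, the sum divided by $\sqrt n$ tends to zero in probability.

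*Step 4: the noise term.* The vectors $\phi_k=M^\dagger Q_k\xi_k-M^\dagger f(x^*,\omega_k)$ are martingale differences. We have $M^\dagger Q_k\to M^\dagger$, because $M^\dagger\nu^*=0$. Together with $y_k\to x^*$ and mean-square continuity, this gives $\mathbb E_k\|\phi_k\|^2\to0$ a.s.

Let $\phi_k'=\phi_k$ if $\mathbb E_k\|\phi_k\|^2\le1$, and $\phi_k'=0$ otherwise. Almost surely, only finitely many terms are changed. By orthogonality and dominated convergence,
$$\mathbb E\Big\|\frac1{\sqrt n}\sum_{k\le n}\phi_k'\Big\|^2=\frac1n\sum_{k\le n}\mathbb E\|\phi_k'\|^2\to0.$$

Now sum (11) and divide by $\sqrt n$. The finitely many indices at which (11) may fail do not affect the limit. The theorem follows from (N4) and Steps 2–4. □

## 5. Examples

The examples in this section are analytic. The first is an application, and the other two show the role of the long memory.

**Example 5.1** (matrix games). Let $C$ be a product of two probability simplices. Let $\omega$ be a random matrix with finite second moments, and put
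$$f((x^1,x^2),\omega)=(\omega x^2,-\omega^\top x^1).$$
Then $F$ is linear and skew-symmetric, and $S$ is the set of equilibria of the zero-sum game $\mathbb E\omega$. Assumption 3.1 and mean-square continuity hold.

Suppose that the equilibrium $x^*$ is unique. We check that it is regular.

Condition (R1) is clear. By the Goldman–Tucker theorem [9], a solvable linear program has a strictly complementary primal-dual solution. Applied to the game, this gives (R2) at the unique equilibrium. For (R3), let $h\in\mathcal T$ satisfy $Mh=0$. For small $t$, we have $x^*+th\in C$ and $F(x^*+th)-F(x^*)\in\mathcal T^\perp$. The inequality multipliers remain positive, so $x^*+th\in S$. Hence $h=0$.

Theorems 4.2 and 4.3 therefore apply, after the modification in Remark 3.3 if $F(x^*)=0$. Almost surely, $y_n$ eventually has exactly the support of the equilibrium, and $\bar y_n$ is efficient. Here $\langle Mh,h\rangle=0$ for every $h$.

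For instance, let $\omega$ be twice the $2\times2$ identity matrix, plus independent centered entries of variance $v$. Then the limit covariance is $\frac v8\Pi$.

In the next two examples we run (3) with other deterministic step sizes and with *bounded memory*. By this we mean that $\beta_n\ge0$ is $\mathcal F_n$-measurable and
$$\beta_n\|d_n\|\le\beta\|d_n\|+\Gamma\qquad\text{for some constants }\beta\in[0,1),\ \Gamma\ge0.\tag{14}$$
This includes the rule in (1) and every rule with $\beta_n\le\beta<1$.

**Example 5.2** (identification fails for all positive step sizes). Let $C=[0,\infty)\subset\mathbb R$ and $f(x,\omega)=1+\omega$, with $\omega$ standard normal. The solution $x^*=0$ is regular.

By (14), $\mathbb E|d_n|$ is bounded, so $\liminf|d_n|<\infty$ a.s. Hence $\sum\mathbb P(d_{n+1}>0\mid\mathcal F_n)=\infty$ a.s. By the conditional Borel–Cantelli lemma, $d_n>0$ infinitely often.

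Given $\mathcal F_{n-1}$, the number $u_n+\lambda_nd_n$ is a strictly decreasing function of $\omega_{n-1}$. It is therefore a.s. nonzero for $n\ge2$. Thus $y_n=0$ implies $T_n=C$ and $u_{n+1}\ge0$. If also $d_{n+1}>0$, then $y_{n+1}>0$. Consequently, $y_n>0$ infinitely often, a.s.

**Example 5.3** (efficiency fails even without noise). Let $\lambda_n,\alpha_n\ge0$ be $O(n^{-\gamma})$ with $\gamma\in(\frac12,1)$, as in (2). Take $H=\mathbb C\times\mathbb R$, $C=\mathbb C\times\{0\}$ and
$$f((x,t),\omega)=F(x,t)=(i\theta x,1),\qquad\theta>0.$$
The operator is monotone, and the problem satisfies the hypotheses of Theorem 4.3 with $x^*=0$. Start from $u_1=(2,0)$ and $d_1=0$.

Let $x_n$ and $d_n'$ be the first components of $u_n$ and $d_n$. Both projections act only on the second component, so
$$x_{n+1}=(1-i\theta\alpha_n)x_n-i\theta\alpha_n\lambda_nd_n'.$$
Put $\bar d=(2+\Gamma)/(1-\beta)$, and take $\theta$ so small that
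$$\theta\big(3+\bar d\sup_n\lambda_n\big)\le1,\qquad\sum_n\big(\tfrac32\theta^2\alpha_n^2+\theta\bar d\alpha_n\lambda_n\big)\le1.$$

By induction, $\|d_n\|\le\bar d$ and $1\le|x_n|\le3$ for all $n$. Indeed, these bounds give $\|F(q_n)\|\le2$, and hence $\|d_{n+1}\|\le\bar d$. They also bound $\big||x_{n+1}|-|x_n|\big|$ by the $n$th term of the series.

It follows that $\liminf\|y_n\|\ge1$ and $\|y_{n+1}-y_n\|=O(n^{-\gamma})$. So, for small $c>0$ and all large $n$,
$$\Big\|\sum_{n<k\le n+cn^\gamma}y_k\Big\|\ge\tfrac12cn^\gamma.$$
Since $\gamma>\frac12$, the sequence $\sqrt n\,\bar y_n$ is unbounded.

When $\lambda_n=0$, the points $y_n$ are the iterates of the projection method. Thus, for the method studied in [6], positive definiteness of $M$ cannot be replaced by nonsingularity.

## 6. Conclusion

With a conjugate parameter tending to one, the direction in the SEGM estimates the normal vector at a regular solution. Under the hypotheses of Theorem 4.3, this gives finite identification of the active constraints and an efficient estimator, even when the reduced Jacobian is skew-symmetric. Each iteration uses one sample and one projection onto $C$. With bounded memory and the same step sizes, both properties can fail.

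Our results are finite-dimensional and asymptotic. We have not treated inertial steps or solutions without strict complementarity, and we give no bound on the identification time.
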